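# Guaranteed Maximal Permissiveness of Modal Requirements on Non-Deterministic Plants Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Hulst, Reniers and Fokkink synthesize maximally permissive controlled systems for a modal logic in which disjunction is restricted. We determine how far such a logic can be extended. Call a requirement *permissive* if, with all events controllable, it has a simulation-greatest solution on every finite non-deterministic plant on which it has a solution. We prove that permissiveness is $\Pi^0_1$-complete once disjunction is unrestricted, already for two events, no state properties, and requirements of the form $\Box\mathit{dlf}\vee g$. Consequently, every recursively enumerable set of permissive $\mu$-calculus formulas misses, up to logical equivalence, a permissive requirement of this form. Two positive results for modal logic with invariant and reachability operators delimit the lower bound. The question becomes decidable if only deterministic plants are considered. A simple clausal logic is complete if requirements are compared by the behavior of their greatest solutions rather than by their models.

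## 1 Introduction

This paper concerns the limits of controlled system synthesis for modal logic, as introduced by van Hulst, Reniers and Fokkink [5]. Given a non-deterministic *plant* and a *requirement*, the task is to find a system that satisfies the requirement, is simulated by the plant, and simulates every other such system. The requirement logic $\mathcal F$ of [5] has the modalities of Hennessy-Milner logic, invariants $\Box$, reachability $\Diamond$, and a test $\mathit{dlf}$ for the presence of an outgoing step. To obtain correct and unique solutions, it allows a disjunction only if one disjunct is state-based, and it allows only state-based formulas under $\Diamond$.

Some restriction is necessary, as the requirement
$$f_1=[a]\mathit{dlf}\vee[b]\mathit{false}$$
shows. Take a plant with one $a$-step and one $b$-step, both ending in a deadlock. Either step may be kept, but no solution keeps both. On the other hand, consider
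$$f_2=[a]\mathit{dlf}\vee([b]\mathit{false}\wedge\langle a\rangle\mathit{dlf}).$$
This requirement also lies outside $\mathcal F$, but in the absence of state properties it is harmless. Under the second disjunct, a deadlocked $a$-successor has a sibling that simulates it, and can be dropped without losing behavior. So $f_2$ has a greatest solution on every plant, with the same behavior as that of $[a]\mathit{dlf}$.

It is natural to look for the best possible version of $\mathcal F$: a logic that expresses all harmless requirements and no others. We call the harmless requirements *permissive*. Unless stated otherwise, all events are controllable. Our contribution has two parts.

The first part shows that the best possible logic does not exist. From a two-counter machine $M$ we construct a requirement $\Box\mathit{dlf}\vee g_M$ that is permissive exactly if $M$ does not halt (Theorem 1). Its only departure from the grammar of $\mathcal F$ is its use of disjunction. Permissiveness is therefore $\Pi^0_1$-complete, over every finite signature except that of one event and no state properties (Theorem 2). Moreover, from any enumeration of permissive $\mu$-calculus formulas one can compute a permissive formula that is equivalent to none of them (Theorem 3). Every effective extension of $\mathcal F$ within the $\mu$-calculus that retains the guarantee can thus be extended again.

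The second part shows that two ingredients of this result are essential. For the logic of [5] with both restrictions lifted, permissiveness on deterministic plants is decidable (Theorem 4). In the same logic, every permissive requirement can be weakened to a conjunction of clauses with at most one box each, without changing the behavior of its greatest solutions (Theorem 5). All such conjunctions are permissive.

Section 2 discusses related work, and Section 3 states the problem. Section 4 defines the reduction, which is proved correct in Section 5. Section 6 contains the two positive results.

## 2 Related Work

We compare earlier work along three lines: logics that guarantee a greatest solution, procedures for a given plant, and the recognition of well-behaved formulas.

In Ramadge-Wonham theory [18], the guarantee comes from closure of the solutions under union. The closest work to ours is [5] and its journal version [6], which obtain greatest solutions for non-deterministic plants by restricting the requirement syntax. For Hennessy-Milner logic with unrestricted disjunction, the same authors return several solutions that together simulate all others [7], and they treat invariants in [8]. Our auxiliary Lemma 1 is a statement of that kind, proved by filtration [3]. Wang et al. [22] construct maximally permissive supervisors for automaton specifications with required events. These results give sufficient conditions for the guarantee. To our knowledge, no limit on such conditions was known.

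Arnold, Vincent and Walukiewicz [1] synthesize controllers for $\mu$-calculus requirements. Pinchinat and Riedweg [15] compute a maximally permissive controller for a given plant whenever one exists. The problem for a given plant is decidable in our setting too. Undecidability enters through the quantification over all plants, which is what the design of a requirement logic calls for.

Many semantic properties of $\mu$-calculus formulas, such as monotonicity and continuity, are decidable and are captured by a syntactic fragment [4]. Permissiveness is neither. The nearest negative results that we know concern description logics. Lutz and Wolter [12] study the existence of canonical models for all data, and prove that tractability of an $\mathcal{ALCF}$ ontology is undecidable. Kaminski and Cuenca Grau [9] prove the same for Horn rewritability. That logic has functional roles, which constrain the input data. Our formulas are invariant under bisimulation and cannot require a successor to be unique.

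The reduction uses several known devices. Removing successors that are simulated by a sibling is a step in simulation minimization [2]. Our masks are an instance of forcing a move by the threat of a universal state [10]. Our demands are disjunctive must-transitions [11]. Recovering an exact run from counters with one-sided errors is familiar from lossy counter machines [13]. The new step is to enforce the counter updates through a single fact: a certain path cannot be removed without losing behavior.

## 3 Definitions

We fix a finite non-empty set $\mathcal E$ of events and a finite set $\mathcal P$ of state properties.

**Definition 1.** A *system* is a tuple $k=(X,L,\longrightarrow,x)$ with states $X$, labeling $L:X\to2^{\mathcal P}$, transitions ${\longrightarrow}\subseteq X\times\mathcal E\times X$, and root $x\in X$. A *plant* is a finite system. It is *deterministic* if no state has two $e$-successors for the same event $e$. A *deadlock* is a state without successors.

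We identify a state with the system rooted at it.

**Definition 2.** A *simulation* is a relation between states such that, whenever $y$ is related to $z$, their labels are equal and every step $y\xrightarrow{e}y'$ is matched by a step $z\xrightarrow{e}z'$ with $y'$ related to $z'$. We write $y\preceq z$ if some simulation relates $y$ to $z$, and $y\simeq z$ if $y\preceq z\preceq y$.

In the next definition, $\beta$ ranges over the *state-based* formulas, that is, the Boolean combinations of $\mathit{true}$, $\mathit{false}$ and the elements of $\mathcal P$.

**Definition 3.** The logic $\mathcal G$ is given by
$$f::=\beta\mid f\wedge f\mid f\vee f\mid[e]f\mid\langle e\rangle f\mid\Box f\mid\Diamond f.$$
The formulas $[e]f$ and $\langle e\rangle f$ state that $f$ holds at every, respectively some, $e$-successor. The formulas $\Box f$ and $\Diamond f$ state that $f$ holds at every, respectively some, state reachable in zero or more steps. We abbreviate $\bigvee_e\langle e\rangle\mathit{true}$ by $\mathit{dlf}$. The logic $\mathcal F$ of [5] is the fragment in which, apart from $\mathit{dlf}$, disjunction occurs only as $\beta\vee f$ and reachability only as $\Diamond\beta$.

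The logic $\mathcal G$ is part of the modal $\mu$-calculus. It is closed under negation by duality, and we write $\neg f$ for the dual of $f$.

**Definition 4.** A *solution* of $(k,f)$ is a system $s$ with $s\preceq k$ and $s\vDash f$. It is *greatest* if it simulates every solution. A formula $f$ is *permissive* if, for every plant $k$ such that $(k,f)$ has a solution, $(k,f)$ has a greatest solution.

A greatest solution is what [5, Definition 7] asks for when all events are controllable, since partial bisimulation then coincides with simulation. Systems in [5] are finite. Lemma 1 shows that, for formulas of $\mathcal G$, admitting infinite solutions makes no difference. Remark 1 treats uncontrollable events.

## 4 Reduction

Until Theorem 2 we take $\mathcal E=\{a,b\}$ and $\mathcal P=\emptyset$.

A model of $g_M$ will contain paths that list instructions of $M$. Only a path that lists a halting sequence can end in a deadlock. Side branches along the path store an upper and a lower estimate of each counter. The formula does not compare these estimates. However, unless the estimates at consecutive positions satisfy the right inequalities, a side branch simulates the rest of the path, and the deadlock can be dropped as in the example $f_2$.

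We start with a normal form for counter machines.

**Definition 5.** A *machine* $M$ has a finite set $Q$ of control states, distinct states $q_0,q_h\in Q$, a parity map $\sigma:Q\to\{0,1\}$ with $\sigma(q_0)=1$, and a finite set of *instructions*
$$t=(q,Z,\delta_1,\delta_2,q'),\qquad Z\subseteq\{1,2\},\quad\delta_1,\delta_2\in\{-1,1\},\quad\sigma(q')\ne\sigma(q).$$
If $j\in Z$, we require $\sigma(q)=1$ and $\delta_j=1$. Instructions leaving $q_0$ have $Z=\{1,2\}$.

The instruction $t$ leads from $(q,v_1,v_2)$ to $(q',v_1+\delta_1,v_2+\delta_2)$, provided that $v_j=1$ for all $j\in Z$ and both new values are positive. The machine *halts* if some run from $(q_0,1,1)$ reaches $q_h$.

In every reachable configuration, $v_1\equiv v_2\equiv\sigma(q)\pmod 2$.

Halting is $\Sigma^0_1$-complete, by reduction from two-counter machines started on empty counters [14]. Store the value $c$ as $2c+1$, and replace each step by two instructions. The successive changes to a counter are $+1,+1$ for an increment, $-1,-1$ for a decrement, and $+1,-1$ otherwise. A zero test is made by the first of the two instructions, and a decrement of zero is blocked by positivity. Finally, add a fresh initial state whose step tests both counters.

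We now fix a machine $M$. Estimates are kept in four *registers* $R=\{u_1,u_2,\ell_1,\ell_2\}$, where $u_j$ and $\ell_j$ are the upper and lower register of counter $j$. Their values are written as infinite words, indexed from $0$, over the four letters
$$\mathsf O=\emptyset,\qquad\mathsf D_0=\{d_0\},\qquad\mathsf D_1=\{d_1\},\qquad\mathsf I=\{d_0,d_1\}.$$

**Definition 6.** Let $t=(q,Z,\delta_1,\delta_2,q')$ and $j\in\{1,2\}$. If $j\in Z$, put $N(t,j)=\{1\}$. Otherwise put
$$N(t,j)=\{n\ge1\mid n\equiv\sigma(q)\ (\mathrm{mod}\ 2),\ n+\delta_j\ge1\}\cup\{\infty\}.$$
For finite $n\in N(t,j)$, define
$$w(t,u_j,n)=\begin{cases}\mathsf I^{n}\,\mathsf O^\omega&\text{if }\delta_j=1,\\ \mathsf I^{n-1}\,\mathsf D_{\sigma(q)}\,\mathsf O^\omega&\text{if }\delta_j=-1,\end{cases}\qquad w(t,\ell_j,n)=\mathsf O^{n}\,\mathsf D_{\sigma(q)}^{\,2+\delta_j}\,\mathsf I^\omega.$$
Further, $w(t,u_j,\infty)=\mathsf I^\omega$ and $w(t,\ell_j,\infty)=\mathsf O^\omega$. For $r\in\{u_j,\ell_j\}$, let $W(t,r)=\{w(t,r,n)\mid n\in N(t,j)\}$.

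A word $w'$ *escapes* a word $w$ if $w'[p]\not\subseteq w[p+1]$ for some $p\ge0$.

Each set $W(t,r)$ has one of the forms
$$\{c^m y\,z^\omega\}\qquad\text{or}\qquad\{c^{m+2i}y\,z^\omega\mid i\ge0\}\cup\{c^\omega\},$$
with letters $c,z$, a finite word $y$, and $m\ge1$. Let $A(t,r)$ be the graph consisting of a chain of vertices labeled $c^myz$, with a self-loop on the last vertex. In the second case, add a vertex labeled $c$ that forms a two-cycle with the $m$-th vertex. The infinite paths from the first vertex $\mathit{start}(t,r)$ spell exactly the words of $W(t,r)$. We take these graphs to be pairwise disjoint.

It is convenient to describe the models of $g_M$ first as colored graphs.

**Definition 7.** The set of *flags* is $\Phi=R\cup\{d_0,d_1,h\}$. Let $\mathit{Next}(q_h)=\{\mathit{halt}\}$. For $q\ne q_h$, let $\mathit{Next}(q)$ be the set of instructions leaving $q$. The table lists the set $\Gamma$ of *colors*. Each color has a set of flags and a list of *demands*, which are sets of colors.

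| color $\gamma$ | flags $\mathit{fl}(\gamma)$ | demands |
|---|---|---|
| instruction $t$ with target $q'$ | $\emptyset$ | $\mathit{Next}(q')$; and $\{\mathit{start}(t,r)\}$ for each $r\in R$ |
| $\mathit{halt}$ | $\{h\}$ | none |
| vertex $\alpha$ of $A(t,r)$ | $\{r\}\cup{}$the letter of $\alpha$ | the set of successors of $\alpha$; and $\{\mathit{mask}_r\}$ |
| $\mathit{mask}_r$, for $r\in R$ | $\Phi\setminus\{r\}$ | $\{\mathit{top}\}$ |
| $\mathit{top}$ | $\Phi$ | $\{\mathit{top}\}$ |

A *board* is a finite directed graph with colored nodes, all reachable from a root whose color is in $\mathit{Next}(q_0)$. At each node, of color $\gamma$ say, two conditions must hold:

1. The color of every successor belongs to a demand of $\gamma$.
2. Every demand of $\gamma$ contains the color of some successor.

A node has the flags of its color. An *$r$-node* is a node colored by a vertex of some $A(t,r)$, and a *register node* is an $r$-node for some $r$. An *$r$-path* is an infinite path of $r$-nodes; it spells a word in the evident way.

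Every $r$-node starts an $r$-path. An $r$-path that starts at a successor of a node of color $t$ spells a word of $W(t,r)$. A path from the root to a $\mathit{halt}$ node has colors $t_0,\dots,t_{m-1},\mathit{halt}$, where $m\ge1$ and the $t_i$ are consecutive instructions leading from $q_0$ to $q_h$.

**Definition 8.** On a board, $\sqsubseteq$ is the largest relation such that $x\sqsubseteq y$ implies that $\mathit{fl}(x)\subseteq\mathit{fl}(y)$ and that every successor $x'$ of $x$ satisfies $x'\sqsubseteq y'$ for some successor $y'$ of $y$.

A path $x_0\dots x_m$ from the root to a $\mathit{halt}$ node is *free* if $x_{i+1}\not\sqsubseteq z$ for every $i<m$ and every register node $z$ that is a successor of $x_i$.

It remains to encode boards as systems. Edges become $a$-steps, and $b$-steps record flags and colors. Simulation should compare the flags and ignore the colors. We therefore store the color in a $b$-successor that is simulated by a sibling.

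Identify the disjoint union $\Phi\cup\Gamma$ with $\{1,\dots,K\}$. For $J\subseteq\{1,\dots,K\}$, let $C_J$ be the system
$$c_0\xrightarrow{a}c_1\xrightarrow{a}\cdots\xrightarrow{a}c_K\xrightarrow{a}o\xrightarrow{a}o,\qquad c_i\xrightarrow{b}o\ \text{ for }i\in J,$$
with root $c_0$. Then $C_J\preceq C_{J'}$ if and only if $J\subseteq J'$.

Write $\{e\}f$ for $\langle e\rangle\mathit{true}\wedge[e]f$, and put $\mathit{sink}=\Box(\langle a\rangle\mathit{true}\wedge[b]\mathit{false})$. Define $\mathit{code}_J=\kappa_0$, where $\kappa_{K+1}=\mathit{sink}$ and, for $0\le i\le K$,
$$\kappa_i=\{a\}\kappa_{i+1}\wedge\begin{cases}\{b\}\mathit{sink}&\text{if }i\in J,\\ [b]\mathit{false}&\text{otherwise.}\end{cases}$$
A state satisfies $\mathit{code}_J$ exactly if it is bisimilar to $C_J$.

**Definition 9.** For $\gamma\in\Gamma$, let
$$\mathit{is}_\gamma=\langle b\rangle\Big(\langle a\rangle^{\gamma}\langle b\rangle\mathit{true}\wedge\bigwedge_{\gamma'\in\Gamma\setminus\{\gamma\}}[a]^{\gamma'}[b]\mathit{false}\Big),$$
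where exponents denote repetition. For $\Delta\subseteq\Gamma$, let $\mathit{is}_\Delta=\bigvee_{\gamma\in\Delta}\mathit{is}_\gamma$. For a color $\gamma\ne\mathit{halt}$ with demands $\Delta_1,\dots,\Delta_n$, let
$$\mathit{next}_\gamma=[a]\mathit{is}_{\Delta_1\cup\dots\cup\Delta_n}\wedge\bigwedge_{i}\langle a\rangle\mathit{is}_{\Delta_i}.$$
Let $\mathit{next}_{\mathit{halt}}=\{a\}([a]\mathit{false}\wedge[b]\mathit{false})$. Finally, put
$$\begin{aligned}\mathit{rule}_\gamma&=\langle b\rangle\mathit{code}_{\Gamma\cup\mathit{fl}(\gamma)}\wedge[b](\mathit{code}_{\Gamma\cup\mathit{fl}(\gamma)}\vee\mathit{code}_{\{\gamma\}})\wedge\mathit{next}_\gamma,\\ g_M&=\mathit{is}_{\mathit{Next}(q_0)}\wedge\Box\bigwedge_{\gamma\in\Gamma}(\neg\mathit{is}_\gamma\vee\mathit{rule}_\gamma),\\ f_M&=\Box\mathit{dlf}\vee g_M.\end{aligned}$$

The formula $f_M$ is computable from $M$ and does not contain $\Diamond$.

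For a board $B$, let $k(B)$ be the following system. Each edge of $B$ becomes an $a$-step. Each node of color $\gamma$ receives $b$-steps to $C_{\Gamma\cup\mathit{fl}(\gamma)}$ and $C_{\{\gamma\}}$. Each $\mathit{halt}$ node receives an $a$-step to a deadlock.

## 5 Correctness

We first show that finitely many solutions suffice to simulate all others. This lemma holds over any signature. The *type* of a state, with respect to a formula $f$, is the set of subformulas of $f$ that the state satisfies.

**Lemma 1.** Let $f\in\mathcal G$ have $n$ subformulas, and let $k$ be a possibly infinite system with states $X$ and root $x_0$. There is a labeled transition graph $k_f$ whose states are pairs $(x,\tau)$ of a state of $k$ and a type, and whose labels and transitions project to those of $k$, such that:

1. Every state $(x_0,\tau)$ of $k_f$ with $f\in\tau$ is a solution of $(k,f)$.
2. Every solution of $(k,f)$ is simulated by one of these states.

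In particular, if $k$ is a plant, then at most $2^n$ solutions, each with at most $2^n|X|$ states, together simulate all solutions. It is decidable whether a given plant has a solution, and whether it has a greatest one.

*Proof.* Say that a state $y$ of any system *realizes* $(x,\tau)$ if $y\preceq x$ and $y$ has type $\tau$. The states of $k_f$ are the realized pairs, and $(x,\tau)$ has label $L(x)$. Put $(x,\tau)\xrightarrow{e}(x',\tau')$ if $x\xrightarrow{e}x'$ and there is a step $y\xrightarrow{e}y'$ between realizers of the two pairs.

Projection shows that $(x,\tau)\preceq x$. If $y$ realizes $(x,\tau)$ and $y\xrightarrow{e}y'$, then $y'\preceq x'$ for some step $x\xrightarrow{e}x'$. Hence $y'$ realizes an $e$-successor of $(x,\tau)$, and realization is a simulation.

It remains to show that $(x,\tau)\vDash g$ if and only if $g\in\tau$, for every subformula $g$. We use induction on $g$. The state-based and Boolean cases are immediate.

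Suppose that $\langle e\rangle g\in\tau$ or $\Diamond g\in\tau$. Take a witnessing step or path from a realizer of $(x,\tau)$. It is matched in $k_f$ by a step or path to a pair whose type contains $g$, and the induction hypothesis applies.

Conversely, every step $(x,\tau)\xrightarrow{e}(x',\tau')$ comes from a step between states of types $\tau$ and $\tau'$. So $g\in\tau'$ implies $\langle e\rangle g\in\tau$, and $\Diamond g\in\tau'$ implies $\Diamond g\in\tau$, whenever these are subformulas. Together with the fact that $g$ implies $\Diamond g$, this gives the converse for both operators. The cases $[e]g$ and $\Box g$ are dual.

For decidability, list all solutions with at most $2^n|X|$ states, and test whether one of them simulates the others. ∎

The next lemma shows that escaping expresses a counter update with a one-sided error.

**Lemma 2.** Let $t$ be an instruction with changes $\delta_1,\delta_2$, and let $t'$ be an instruction leaving the target of $t$. Let $n\in N(t,j)$ and $n'\in N(t',j)$.

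1. $w(t',u_j,n')$ escapes $w(t,u_j,n)$ if and only if $n<\infty$ and $n'\ge n+\delta_j$.
2. $w(t',\ell_j,n')$ escapes $w(t,\ell_j,n)$ if and only if $n'<\infty$ and $n'\le n+\delta_j$.

*Proof.* Write $w$ for the word of $t$ and $w'$ for the word of $t'$. The sources of $t$ and $t'$ have opposite parities; let $i$ be the parity of the source of $t'$. Every letter of $w'$ other than $\mathsf O$ contains $d_i$, and no letter of $w$ other than $\mathsf I$ does. Therefore
$$w'[p]\not\subseteq w[p+1]\iff w'[p]\ne\mathsf O\ \text{ and }\ w[p+1]\ne\mathsf I.$$

For $u_j$, the first condition says $p<n'$, and the second never holds if $n=\infty$. Let $n$ be finite. If $\delta_j=1$, the second condition says $p\ge n-1$. A suitable $p$ then exists exactly if $n'\ge n$, which by parity means $n'\ge n+1$. If $\delta_j=-1$, then $n\ge2$, and the second condition says $p\ge n-2$. A suitable $p$ exists exactly if $n'\ge n-1$.

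For $\ell_j$, the two conditions say $p\ge n'$ and $p\le n+\delta_j$. ∎

The masks ensure that comparing an instruction node with an $r$-node tests register $r$ alone.

**Lemma 3.** On a board, let $x$ be a node colored by an instruction, and let $z_0z_1\dots$ be an $r$-path spelling $w$.

1. If $x\not\sqsubseteq z_0$, then some $r$-path starting at a successor of $x$ spells a word that escapes $w$.
2. The converse holds if $z_0z_1\dots$ is the only $r$-path starting at $z_0$.

*Proof.* A $\mathit{top}$ node has all flags and a $\mathit{top}$ successor, so it is above every node with respect to $\sqsubseteq$. It follows that a $\mathit{mask}_r$ node is above every node that lacks the flag $r$.

For (1), suppose that no such word escapes $w$. Add to $\sqsubseteq$ the pair $(x,z_0)$, and the pairs $(y_p,z_{p+1})$ for all $p\ge0$ and all $r$-paths $y_0y_1\dots$ starting at a successor of $x$. Flag inclusion holds for the new pairs, since $x$ has no flags and no word escapes $w$.

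Consider a successor of the left component of a new pair. If it is an $r$-node, it continues an $r$-path of the stated kind, and it is matched by the next node of $z_0z_1\dots$. Otherwise it lacks the flag $r$, and it is matched by a $\mathit{mask}_r$ successor of the right component. The enlarged relation thus satisfies the conditions of Definition 8, which gives $x\sqsubseteq z_0$.

For (2), suppose that $x\sqsubseteq z_0$, and let $y_0y_1\dots$ be an $r$-path starting at a successor of $x$. Each $y_p$ has the flag $r$, so it cannot be matched by a $\mathit{mask}_r$ node. The only other successor of $z_p$ is $z_{p+1}$. By induction, $y_p\sqsubseteq z_{p+1}$ for all $p$, so the word of $y_0y_1\dots$ does not escape $w$. ∎

A free path now certifies a run, even if the board offers many different words for the same register.

**Lemma 4.** If some board has a free path, then $M$ halts.

*Proof.* Let $x_0\dots x_m$ be free, with colors $t_0,\dots,t_{m-1},\mathit{halt}$. Fix a register $r$, and choose any $r$-path starting at a successor of $x_0$. Suppose that an $r$-path starting at a successor $z$ of $x_i$ has been chosen, with $i+1<m$. Since $x_{i+1}\not\sqsubseteq z$, Lemma 3(1) supplies an $r$-path starting at a successor of $x_{i+1}$ whose word escapes the previous word. We obtain words in $W(t_0,r),\dots,W(t_{m-1},r)$, each escaping its predecessor.

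Fix a counter $j$. Let $U_i,\Lambda_i\in N(t_i,j)$ be the values of the words chosen for $u_j$ and $\ell_j$. Let $\varepsilon_i$ be the change that $t_i$ makes to counter $j$, and put $v_i=1+\varepsilon_0+\dots+\varepsilon_{i-1}$.

The instruction $t_0$ tests both counters, so $\Lambda_0=U_0=v_0=1$. For $i+1<m$, Lemma 2 gives $\Lambda_{i+1}\le\Lambda_i+\varepsilon_i$ and $U_{i+1}\ge U_i+\varepsilon_i$. Hence
$$\Lambda_i\le v_i\le U_i\qquad\text{for all }i<m.$$
If $t_i$ tests counter $j$, then $\Lambda_i=U_i=1$, and so $v_i=1$. Moreover, $v_{i+1}\ge\Lambda_i+\varepsilon_i\ge1$ by the definition of $N(t_i,j)$. Thus $t_0\dots t_{m-1}$ is a run that reaches $q_h$. ∎

**Lemma 5.** If $M$ halts, there is a board whose root has no incoming edges, and which has a path $x_0\dots x_m$ from the root to a $\mathit{halt}$ node with the following property: for each $i<m$, the only successor $z$ of $x_i$ with $x_{i+1}\sqsubseteq z$ is $x_{i+1}$ itself.

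*Proof.* Let $t_0\dots t_{m-1}$ be a run that ends at its first visit to $q_h$. Let $v_{i,j}$ be the value of counter $j$ before $t_i$, so that $v_{i,j}\in N(t_i,j)$. Take a path $x_0\dots x_m$ colored $t_0,\dots,t_{m-1},\mathit{halt}$.

For each $i<m$, each $j$, and each $r\in\{u_j,\ell_j\}$, attach to $x_i$ a fresh chain that ends in a self-loop. Color it along the path of $A(t_i,r)$ that spells $w(t_i,r,v_{i,j})$. Give every node of the chain an edge to a $\mathit{mask}_r$ node. Give every mask an edge to a $\mathit{top}$ node with a self-loop. The result is a board.

Let $z$ be the first node of a chain attached to $x_i$. If $i+1<m$, then $x_{i+1}\not\sqsubseteq z$ by Lemma 2 and Lemma 3(2). If $i+1=m$, the same holds because $z$ lacks the flag $h$. ∎

We next relate boards to the models of $g_M$.

**Lemma 6.** For every board $B$ we have $k(B)\vDash g_M$. Conversely, let $s$ be a finite model of $g_M$. Call a reachable state of $s$ a node of color $\gamma$ if it satisfies $\mathit{is}_\gamma$. Then:

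1. The nodes, with the $a$-steps between them, form a board. For $s=k(B)$, this board is $B$.
2. Every path from the root to a deadlock consists of a path of this board to a $\mathit{halt}$ node, followed by one $a$-step.
3. For nodes $x$ and $y$, we have $x\preceq y$ if and only if $x\sqsubseteq y$.

*Proof.* The formula under $\langle b\rangle$ in $\mathit{is}_\gamma$ holds at $C_J$ exactly if $J\cap\Gamma=\{\gamma\}$. It fails at $o$. Since $|\Gamma|\ge2$, a node of $B$ therefore satisfies $\mathit{is}_\gamma$ in $k(B)$ for its own color only. No state of any $C_J$ satisfies any $\mathit{is}_\gamma$, and neither does a deadlock. The rules hold at the nodes by construction, so $k(B)\vDash g_M$.

Now let $x$ be a node of color $\gamma$ in $s$. It satisfies both $\mathit{is}_\gamma$ and $\mathit{rule}_\gamma$. Its $b$-successors are therefore, up to bisimilarity, exactly $C_{\Gamma\cup\mathit{fl}(\gamma)}$ and $C_{\{\gamma\}}$. In particular, its color is unique, and no node or deadlock is reachable through a $b$-step from $x$. If $\gamma=\mathit{halt}$, then $x$ has $a$-successors, all of which are deadlocks. Otherwise its $a$-successors are nodes that meet the two conditions of Definition 7. As the root is a node with color in $\mathit{Next}(q_0)$, this proves (1) and (2). It also shows that every node has an $a$-successor.

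For (3), suppose that $x\preceq y$. Then $C_{\Gamma\cup\mathit{fl}(x)}$ is simulated by a $b$-successor of $y$, which forces $\mathit{fl}(x)\subseteq\mathit{fl}(y)$. An $a$-step to a node must be matched by an $a$-step to a node, since a deadlock simulates no node. So $\preceq$, restricted to nodes, is contained in $\sqsubseteq$.

Conversely, the union of $\sqsubseteq$ and $\preceq$ is a simulation. Indeed, let $x\sqsubseteq y$. Every $b$-successor of $x$ is simulated by $C_{\Gamma\cup\mathit{fl}(y)}$. An $a$-step to a node is matched by Definition 8. An $a$-step to a deadlock is matched by any $a$-step of $y$. ∎

The correctness of the reduction follows.

**Theorem 1.** Let $\mathcal E=\{a,b\}$ and $\mathcal P=\emptyset$.

1. If $M$ does not halt, then $f_M$ is permissive. On every plant, it has a solution exactly if $\Box\mathit{dlf}$ has one, and the two requirements then have a common greatest solution.
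2. If $M$ halts, then on some plant $f_M$ has two finite solutions such that no solution simulates both.

*Proof.* (1) Let $s$ be a finite model of $g_M$. *Prune* $s$ by deleting, simultaneously, every step $x\xrightarrow{e}y$ for which there is a step $x\xrightarrow{e}z$ with $y\preceq z$ and $z\not\preceq y$. Call the result $s'$.

Clearly $s'\preceq s$. By finiteness, every $e$-successor of a state in $s$ is simulated, in $s$, by an $e$-successor whose step is retained. Hence the preorder $\preceq$ of $s$ is also a simulation from $s$ to $s'$, and $s\simeq s'$. For the same reason, pruning creates no new deadlocks.

Suppose that $s'$ reaches a deadlock. By Lemma 6(2), it retains a board path $x_0\dots x_m$ to a $\mathit{halt}$ node. Let $z$ be a register node that is a successor of $x_i$ in $s$. Then $z\not\sqsubseteq x_{i+1}$, because $x_{i+1}$ has no flag from $R$. If $x_{i+1}\sqsubseteq z$, then by Lemma 6(3) the step from $x_i$ to $x_{i+1}$ would have been deleted. The path is therefore free, and $M$ halts by Lemma 4. This contradiction shows that $s'\vDash\Box\mathit{dlf}$.

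Now let $k$ be a plant. By Lemma 1 and the above, every solution of $(k,f_M)$ is simulated by a solution of $(k,\Box\mathit{dlf})$. Let $k^\circ$ be the restriction of $k$ to the states that start an infinite path. A simulation from a model of $\Box\mathit{dlf}$ to $k$ relates reachable states only to states of $k^\circ$. So if a solution exists, then $k^\circ$ contains the root and simulates all solutions. Since $k^\circ\preceq k$ and $k^\circ\vDash\Box\mathit{dlf}$, it is a greatest solution for both requirements.

(2) Take the board $B$ and the path $x_0\dots x_m$ of Lemma 5. Obtain the plant $k$ from $k(B)$ by adding a $b$-step from the root to a fresh state with a $b$-loop. This changes the behavior of no other state, because the root has no incoming steps. Both $k(B)$ and the one-state $b$-loop are solutions of $(k,f_M)$.

Suppose that a solution $s$ simulates both. Then $s$ can perform two consecutive $b$-steps. No model of $g_M$ can do so, since the root of $C_J$ has no $b$-step. Hence $s\vDash\Box\mathit{dlf}$.

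From $k(B)\preceq s\preceq k$ we obtain an $a$-successor $y_1$ of the root of $s$, and an $a$-successor $z$ of $x_0$, with $x_1\preceq y_1\preceq z$. Lemma 5 and Lemma 6(3) give $z=x_1$, so $y_1\simeq x_1$. Repeating the argument yields reachable states $y_i\simeq x_i$ for $1\le i\le m$. The only $a$-successor of $x_m$ is a deadlock. Thus $y_m$ has an $a$-successor that is simulated by a deadlock, and this successor is itself a deadlock. This contradicts $s\vDash\Box\mathit{dlf}$. ∎

We can now classify all finite signatures.

**Theorem 2.** If $|\mathcal E|\cdot2^{|\mathcal P|}\ge2$, then permissiveness of formulas of $\mathcal G$ is $\Pi^0_1$-complete. Hardness holds for $\Diamond$-free formulas of the form $\Box\mathit{dlf}\vee g$. Moreover, no computable function of a non-permissive formula bounds the size of the smallest plant that witnesses its failure.

If $|\mathcal E|=1$ and $\mathcal P=\emptyset$, then every formula of $\mathcal G$ is permissive.

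*Proof.* By Lemma 1, a formula is non-permissive exactly if some plant passes a decidable test. This gives membership in $\Pi^0_1$. A computable bound on the plant would give decidability, so the claim on size follows from hardness.

For hardness, choose distinct pairs $a=(e_a,\lambda_a)$ and $b=(e_b,\lambda_b)$ in $\mathcal E\times2^{\mathcal P}$. We also write $\lambda$ for the state-based formula saying that the label is $\lambda$. Call a system *proper* if its root has label $\lambda_a$ and, for every reachable step, the pair of its event and its target label is $a$ or $b$.

The reachable part of a proper system $s$ can be read as a system $s^\flat$ over $\{a,b\}$ without properties. For equally labeled reachable states of proper systems, $\preceq$ is the same in both readings, since matching steps lead to equal labels. Conversely, every system $s$ over $\{a,b\}$ is bisimilar to $(s^\sharp)^\flat$ for a proper system $s^\sharp$, which is finite if $s$ is. To construct $s^\sharp$, record in each state the letter by which it was entered, using $a$ for the root, and label the state accordingly.

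In $g_M$, replace $\langle c\rangle g$ by $\langle e_c\rangle(\lambda_c\wedge g)$ and $[c]g$ by $[e_c](\neg\lambda_c\vee g)$, for $c\in\{a,b\}$. Then add the conjunct
$$\lambda_a\wedge\Box\bigwedge_{e\in\mathcal E}[e]\bigvee_{c:\,e_c=e}\lambda_c.$$
The models of the resulting formula $g_M^\sharp$ are exactly the proper systems $s$ with $s^\flat\vDash g_M$. Put $f^\sharp_M=\Box\mathit{dlf}\vee g_M^\sharp$.

Suppose that $M$ does not halt. Pruning a finite model $s$ of $g^\sharp_M$ deletes the same reachable steps as pruning $s^\flat$, so the result is deadlock-free. The last paragraph of the proof of Theorem 1(1) applies unchanged, and $f^\sharp_M$ is permissive.

Suppose that $M$ halts, and take the plant $k$ and the solutions $s_1,s_2$ of Theorem 1(2). Then $s_1^\sharp$ and $s_2^\sharp$ are solutions of $(k^\sharp,f^\sharp_M)$. Any solution $s$ is proper, because it is simulated by a proper system. If $s$ simulated both $s_1^\sharp$ and $s_2^\sharp$, then $s^\flat$ would contradict Theorem 1(2).

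Finally, with one event and no properties, finite systems are totally preordered by $\preceq$, according to the supremum of their path lengths. One of the finitely many solutions of Lemma 1 is then greatest. ∎

**Remark 1.** The reduction also works in the presence of uncontrollable events, provided that $e_a$ and $e_b$ are controllable. Admit as solutions only the finite models that are related to the plant by a partial bisimulation, that is, by a simulation under which every uncontrollable plant step is matched as well. Then $f_M^\sharp$ is still permissive exactly if $M$ does not halt.

The plant used in the halting case has only controllable steps. In the other case, pruning a model of $g^\sharp_M$ deletes only controllable steps from its reachable part, so it preserves partial bisimulation. Let $Y$ be the largest set of plant states such that every member has a successor in $Y$ and has all its uncontrollable successors in $Y$. The plant states related to reachable states of a deadlock-free solution form such a set. Hence the restriction of the plant to $Y$ takes the role of $k^\circ$.

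Undecidability alone would not exclude a logic that captures the permissive requirements up to equivalence. Here it does, because equivalence is decidable. Definition 4 applies verbatim to $\mu$-calculus formulas.

**Theorem 3.** Let $|\mathcal E|\cdot2^{|\mathcal P|}\ge2$. From an algorithm that enumerates a set $\mathcal L$ of permissive formulas of the modal $\mu$-calculus, one can compute a permissive formula $\Box\mathit{dlf}\vee g\in\mathcal G$ that is logically equivalent to no member of $\mathcal L$.

*Proof.* Satisfiability, and hence equivalence, of $\mu$-calculus formulas is decidable [21]. Therefore the set
$$S=\{M\mid f_M^\sharp\text{ is equivalent to a member of }\mathcal L\}$$
is recursively enumerable, uniformly in the given algorithm. Equivalent formulas have the same solutions, so no machine in $S$ halts.

The complement of a many-one complete recursively enumerable set is productive [19]: from an index of a recursively enumerable subset, one can compute a member outside that subset. We can thus compute a non-halting machine $M\notin S$. The formula $f_M^\sharp$ is as required. ∎

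## 6 Tightness

The plant in Theorem 1(2) is non-deterministic. This cannot be avoided, even though solutions may still be non-deterministic.

We use two theorems of Rabin. Satisfiability in monadic second-order logic (MSO) over the full tree $\mathcal E^*$ is decidable [16]. A satisfiable MSO formula with free set variables is satisfied by regular sets [17].

**Theorem 4.** It is decidable whether a given $f\in\mathcal G$ has a greatest solution on every deterministic plant on which it has a solution.

*Proof.* A deterministic plant has the same solutions as its unfolding. The unfolding is a labeled prefix-closed subset $T\subseteq\mathcal E^*$, and is described by finitely many sets. Let $N=2^n$, where $n$ is the number of subformulas of $f$.

A *cover* of such a tree $T$ is a system with states $T\times\{1,\dots,N\}$ and root $(\epsilon,1)$. The state $(v,i)$ has the label of $v$, and every step has the form $(v,i)\xrightarrow{e}(ve,j)$. Every cover is simulated by $T$. By Lemma 1, every solution of $(T,f)$ is simulated by a cover that satisfies $f$.

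A cover is described by the $N^2$ sets $\{ve\mid(v,i)\xrightarrow{e}(ve,j)\}$, and a set of its states by $N$ subsets of $T$. So MSO can express that a cover satisfies $f$. A simulation between two covers can be restricted to the pairs reached by a common sequence of events. These pairs have the form $((v,i),(v,j))$, so the simulation is also described by $N^2$ sets.

Consequently, an MSO formula computable from $f$ states the following about $T$: some cover satisfies $f$, but no cover satisfying $f$ simulates all covers satisfying $f$. This holds exactly if $(T,f)$ has a solution but no greatest one. If any tree has this property, then a regular tree has it. Regular trees are the unfoldings of deterministic plants, so it suffices to decide satisfiability of this formula. ∎

Theorem 3 compares requirements by their models. If they are compared only by the behavior of their greatest solutions, a complete logic does exist.

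**Definition 10.** The logic $\mathcal H$ consists of the conjunctions of clauses
$$\beta\vee[e]g\vee\langle e_1\rangle g_1\vee\dots\vee\langle e_m\rangle g_m,$$
where $m\ge0$, the formulas $g,g_1,\dots,g_m$ belong to $\mathcal G$, and the disjunct $[e]g$ may be absent.

**Theorem 5.** Every formula of $\mathcal H$ is permissive, and every formula of $\mathcal F$ is equivalent to one of $\mathcal H$. From $f\in\mathcal G$ one can compute a consequence $f^+\in\mathcal H$ of $f$ with the following property. If $f$ is permissive, then on every plant $f^+$ has a solution exactly if $f$ has one, and every greatest solution for $f$ is a greatest solution for $f^+$.

*Proof.* For systems $s_1,s_2$ with the same root label, let $s_1+s_2$ be their disjoint union with a fresh root that has this label and the outgoing steps of both roots. This is a least upper bound for $\preceq$.

Suppose that both summands satisfy a clause. If one of them satisfies $\beta$ or one of the diamonds, so does the sum. Otherwise both satisfy the box, and so does the sum. For a formula of $\mathcal H$, the sum of the finitely many solutions of Lemma 1 is therefore a greatest solution.

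The claim on $\mathcal F$ follows by induction on formulas. Distribute $\beta\vee f$ over the clauses of $f$, and use
$$\Box f\equiv f\wedge\bigwedge_e[e]\Box f,\qquad\Diamond\beta\equiv\beta\vee\bigvee_e\langle e\rangle\Diamond\beta.$$

Now let $f\in\mathcal G$. The *profile* of a state is the set of pairs $(e,\tau)$ such that the state has an $e$-successor of type $\tau$. Unfolding $\Box$ and $\Diamond$ once shows that the type of a state can be computed from its label and profile. So for each label $\lambda$ we can compute a family $V_\lambda$ of sets of pairs such that a state with label $\lambda$ satisfies $f$ exactly if its profile is in $V_\lambda$. Let $V_\lambda^+$ be the closure of $V_\lambda$ under binary unions.

Regard the pairs $(e,\tau)$ as propositional variables. A union-closed family is defined by clauses with at most one negative literal (see [20]); we recall the argument. Let $\rho\notin V^+_\lambda$. If no member of $V_\lambda^+$ is contained in $\rho$, use the clause $\bigvee_{\alpha\notin\rho}\alpha$. Otherwise the union of the members contained in $\rho$ misses some $\alpha_0\in\rho$, and we use $\neg\alpha_0\vee\bigvee_{\alpha\notin\rho}\alpha$. In both cases the clause holds throughout $V^+_\lambda$ and fails at $\rho$.

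In each of these clauses, replace $(e,\tau)$ by $\langle e\rangle\chi_\tau$, where $\chi_\tau\in\mathcal G$ states that the type is $\tau$. Add the disjunct $\neg\lambda$. The conjunction of the resulting clauses, over all $\lambda$, is a formula $f^+\in\mathcal H$. It holds at a state with label $\lambda$ exactly if the profile is in $V^+_\lambda$. In particular, $f$ implies $f^+$.

Let $s$ be a solution of $(k,f^+)$ with root label $\lambda$. Its profile is $\rho_1\cup\dots\cup\rho_m$, with $m\ge1$ and all $\rho_i\in V_\lambda$. Obtain $s_i$ from $s$ by adding a fresh root with label $\lambda$, and copying those root steps whose event and target type form a pair in $\rho_i$. Then $s_i$ has profile $\rho_i$, so it is a solution of $(k,f)$. Also $s\simeq s_1+\dots+s_m$. A greatest solution for $f$ simulates every $s_i$, and hence simulates $s$. It satisfies $f^+$, so it is a greatest solution for $f^+$. ∎

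Theorem 5 does not conflict with Theorem 3, because a solution for $f^+$ need not satisfy $f$.

## 7 Conclusions

With all events controllable, the logic of [5] can be enlarged without losing the guarantee of a maximally permissive solution, for instance to $\mathcal H$. Over a non-trivial signature, however, no recursively enumerable fragment of the $\mu$-calculus expresses exactly the requirements that have this guarantee. The obstacle already arises when deadlock-freeness is offered a single alternative. For $\mathcal G$, the guarantee becomes decidable on deterministic plants, and a complete syntax exists when only the synthesized behavior has to be preserved.

Our formula $g_M$ uses unrestricted disjunction inside an invariant. We leave open whether permissiveness is decidable for a single disjunction $f\vee g$ with $f,g\in\mathcal F$. We have also not determined the complexity of the problem in Theorem 4.

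## References

1. A. Arnold, A. Vincent, I. Walukiewicz. Games for synthesis of controllers with partial observation. *Theoretical Computer Science* 303, 2003.
2. D. Bustan, O. Grumberg. Simulation-based minimization. *ACM Transactions on Computational Logic* 4, 2003.
3. M.J. Fischer, R.E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18, 1979.
4. G. Fontaine, Y. Venema. Some model theory for the modal μ-calculus: syntactic characterisations of semantic properties. *Logical Methods in Computer Science* 14, 2018.
5. A.C. van Hulst, M.A. Reniers, W.J. Fokkink. Maximally permissive controlled system synthesis for modal logic. *SOFSEM*, 2015. arXiv:1408.3317.
6. A.C. van Hulst, M.A. Reniers, W.J. Fokkink. Maximally permissive controlled system synthesis for non-determinism and modal logic. *Discrete Event Dynamic Systems* 27, 2017.
7. A.C. van Hulst, M.A. Reniers, W.J. Fokkink. Maximal synthesis for Hennessy-Milner logic. *ACM Transactions on Embedded Computing Systems* 14, 2015.
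8. A.C. van Hulst, M.A. Reniers, W.J. Fokkink. Maximal synthesis for Hennessy-Milner logic with the box modality. *WODES*, 2014.
9. M. Kaminski, B. Cuenca Grau. Computing Horn rewritings of description logics ontologies. arXiv:1504.05150, 2015.
10. A. Kučera, P. Jančar. Equivalence-checking on infinite-state systems: techniques and results. arXiv:cs/0505025, 2005.
11. K.G. Larsen, Liu Xinxin. Equation solving using modal transition systems. *LICS*, 1990.
12. C. Lutz, F. Wolter. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13, 2017.
13. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
14. M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. S. Pinchinat, S. Riedweg. You can always compute maximally permissive controllers under partial observation when they exist. *American Control Conference*, 2005.
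16. M.O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.
17. M.O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.
18. P.J. Ramadge, W.M. Wonham. Supervisory control of a class of discrete event processes. *SIAM Journal on Control and Optimization* 25, 1987.
19. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
20. T.J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
21. R.S. Streett, E.A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Information and Computation* 81, 1989.
22. Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang, Y. Li. The similarity control problem with required events. arXiv:2602.09360, 2026.
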